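# The Limit of Rationality under Attribute Filters: Tractability, Formulation Size, and Hardness

Claude

*Autonomous unpublished manuscript*

The limit of rationality (LoR) is the distance from choice data to the class of random utility models. Jagabathula and Rusmevichientong (2019) show that it is tractable for laminar offer sets, which arise when customers filter a catalog by attributes in one fixed order. We determine how far this result extends. If each offer set is crossed at each of its products by at most one other, the underlying rank aggregation problem remains solvable in polynomial time. Yet for one such collection, the rows, columns, and two-product cells of a $q\times q$ table, every linear programming formulation has size $2^{\Omega(q)}$. We then classify every fixed system of categorical filters and one-sided sliders, over arbitrary catalogs. Each system is polynomial with a compact formulation, polynomial without one, or NP-hard. When a no-purchase option is added to every offer set, the middle class disappears.

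*Key words:* limit of rationality, elimination by aspects, matching forests, extended formulations

## 1. Introduction

Online customers seldom choose from a whole catalog. They first select a brand, select a color, or set a maximum price, and then choose among the products that remain. The retailer observes both the displayed set and the purchase. The design of its search page therefore determines the offer sets on which a choice model must be fitted and tested.

Jagabathula and Rusmevichientong (2019), henceforth JR, measure the best fit attainable by any random utility model, which they call the *limit of rationality*. They reduce its computation to a *rank aggregation* problem, and they solve that problem by dynamic programming or by a linear program (LP) on a *choice graph* of the offer sets. Both methods are polynomial when the graph has bounded tree width or bounded choice depth.

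One of their main applications is screening through elimination by aspects (Tversky 1972). If all customers apply the filters in the same order, any two displayed sets are nested or disjoint. For such a *laminar* collection $\mathcal M$ on $n$ products, JR obtain a linear-time algorithm for rank aggregation and an LP of size $O(n|\mathcal M|)$.

Search pages, however, rarely impose an order on their filters. This raises two questions: (a) Which systems of filters keep the LoR tractable? (b) When it is tractable, is there always a small LP, as there is for every collection that JR solve efficiently?

We answer the first question completely for categorical filters and one-sided sliders. The answer to the second is no, already for two attributes that can be applied in either order.

### 1.1 Main Contributions

1. *A tractable collection with no small LP.* Two sets *cross* if they intersect and neither contains the other. The *crossing degree* of a collection is the largest number of offer sets that cross a given offer set and contain a given product of it. We obtain the two middle rows of the following table. The last row is essentially the classical hardness of feedback arc set.

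| Crossing degree | Rank aggregation | Smallest LP (worst case) |
|---|---|---|
| 0 (laminar) | linear [JR] | $O(n\lvert\mathcal M\rvert)$ [JR] |
| 1, with no offer set inside the intersection of two crossing sets | polynomial [Thm. 3.1] | $O(n^3\lvert\mathcal M\rvert)$ [Thm. 3.6] |
| 1 | polynomial [Thm. 3.1] | $2^{\Omega(\sqrt n)}$ [Thm. 4.1] |
| 2 | NP-hard [Sec. 5.2] | $2^{n^{\Omega(1)}}$ [Sec. 5.2] |

   The LP lower bounds are unconditional. For our example in the third row, no choice graph has small tree width or small choice depth, even after polynomially many auxiliary products and offer sets are added (Corollary 4.2).

2. *A classification of filter systems.* Theorem 5.1 assigns every fixed filter system to one of three classes by four simple conditions. The catalog, including the number of values of each attribute, is unrestricted. The following are examples.

| Filters available | Class |
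|---|---|
| brand, then color, then a price slider, in this order | polynomial, compact LP |
| brand or color, but never both | polynomial, compact LP |
| brand, color, or both | polynomial, no compact LP |
| any one of brand, color, and size | NP-hard |
| either brand or a price slider | NP-hard |
| two sliders together | NP-hard |

   As in JR's screening example, these offer sets share no outside option. Theorem 5.7 gives the classification when they do.

3. *An explicit test.* When no product lies in more than two offer sets, one family of inequalities characterizes random utility, and there is an LP of size $O(n|\mathcal M|)$ (Theorem 3.5). This extends JR's description for two offer sets.

### 1.2 Literature Review

Two streams of work are relevant: (a) testing random utility and (b) polyhedral combinatorics.

Falmagne (1978) characterizes random utility when all offer sets are observed, and Fiorini (2004) reproves the result with network flows. Davis-Stober et al. (2018) study flow formulations of order polytopes. Kitamura and Stoye (2018), Smeulders et al. (2021), and Chang et al. (2026) develop general computational tests, which take exponential time in the worst case. The closest work is JR, which identifies structured collections with polynomial algorithms. We know of no earlier family of collections for which random utility was shown to be testable in polynomial time but to have no polynomial-size LP.

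Our algorithm calls the matching forest algorithm of Giles (1982), after a decomposition into overlap components in the manner of Fulkerson and Gross (1965). The proof of Theorem 3.5 adapts the cycle contraction of Edmonds (1967) and the flow formulation of Wong (1984). Our LP lower bounds are reductions to those of Rothvoß (2017), Braun and Pokutta (2015), and Avis and Tiwary (2015). One hardness proof builds on Karp's (1972) reduction to feedback arc set. Another uses a link between disjoint rectangles and orderings, versions of which appear in Guibas and Yao (1980) and Soto and Telha (2011). Our contribution is to locate these structures in the random utility polytope and to show that they give a complete classification.

## 2. Problem Formulation

Let $N$ be a set of $n$ products and $\mathcal M$ a collection of nonempty subsets of $N$. A ranking of $N$ induces a choice vector $z=(z_S:S\in\mathcal M)$, where $z_S$ is its first product in $S$. We call such a vector *consistent* and identify it with the 0/1 vector $x_{i,S}=\mathbb 1[z_S=i]$. In intermediate steps, a collection may list a set more than once.

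The *random utility polytope* $\mathscr R(\mathcal M)$ is the convex hull of the consistent vectors. For observed choice fractions $f$, the LoR is the minimum of $\mathsf{loss}(f,x)$ over $x\in\mathscr R(\mathcal M)$. It is zero exactly when $f\in\mathscr R(\mathcal M)$.

Given rational costs $c_{i,S}$, the *rank aggregation* problem minimizes $\sum_S c_{z_S,S}$ over consistent $z$. Following JR (Definition 2.3), we take its complexity as that of the LoR. A polynomial algorithm for it also decides in polynomial time whether the LoR of rational data is zero, by the equivalence of optimization and separation (Grötschel et al. 1988).

**Definition 2.1 (Formulation Size)** An LP formulation of a polyhedron $\mathscr Q$ is a linear system whose feasible region is mapped onto $\mathscr Q$ by an affine map. The least number of inequalities in such a system is $\mathsf{xc}(\mathscr Q)$. We write $\mathsf{xc}(\mathcal M)$ for $\mathsf{xc}(\mathscr R(\mathcal M))$, and we call a formulation *compact* if its size is polynomial in $n$ and $|\mathcal M|$.

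Taking affine images and intersecting with affine subspaces do not increase $\mathsf{xc}$. In particular, deleting offer sets does not increase it. The convex hull of polytopes $\mathscr Q_1,\dots,\mathscr Q_k$ has a formulation of size at most $\sum_j(\mathsf{xc}(\mathscr Q_j)+1)$ (Balas 1998).

**Definition 2.2 (Crossing Degree)** The crossing degree of $\mathcal M$ is
$$\kappa(\mathcal M)=\max_{S\in\mathcal M,\ i\in S}\ \bigl|\{T\in\mathcal M: i\in T,\ T\text{ crosses }S\}\bigr|.$$

**Definition 2.3 (Filter System)** There are $d$ attributes, each of which is either *categorical* or a *slider*. A *catalog* gives each product $i$ a value $\alpha_j(i)$ of each attribute $j$. Distinct products may have the same values. A *filter* is a set $F$ of attributes. With settings $\theta$, it displays the products $i$ for which

- $\alpha_j(i)=\theta_j$ for every categorical $j\in F$, and
- $\alpha_j(i)\le\theta_j$ for every slider $j\in F$.

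A *filter system* $\mathcal F$ is a nonempty family of filters. On a given catalog, it generates the collection of all distinct nonempty sets that its filters can display.

Let $\bar F$ be the set of categorical attributes in $F$, and let $\mathcal C=\{\bar F:F\in\mathcal F\}$. For $P\in\mathcal C$, a *$P$-class* is a maximal set of products that agree on all attributes in $P$. Every $P$-class is an offer set, because sliders can be set to their maximum.

**Example 2.4** JR's flight example applies three categorical attributes in a fixed order, so $\mathcal F=\{\varnothing,\{1\},\{1,2\},\{1,2,3\}\}$. Two attributes applied in either order give $\mathcal F=\{\varnothing,\{1\},\{2\},\{1,2\}\}$. A single slider gives a nested collection.

## 3. Collections of Crossing Degree One

Laminar collections are those with $\kappa=0$. This section shows that tractability survives the first step beyond them.

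**Theorem 3.1 (Polynomial-Time Computation)** *If $\kappa(\mathcal M)\le1$, rank aggregation can be solved in polynomial time.*

### 3.1 Decomposition

The first lemma is an instance of JR's rational separation.

**Lemma 3.2 (Gluing)** *Let $\mathcal M^-$ and $\mathcal M^+$ share the member $K$. Suppose that every member of $\mathcal M^-$ is a subset of $K$, and every member of $\mathcal M^+$ contains $K$ or is disjoint from it. A choice vector on their union is consistent if and only if both of its restrictions are. Likewise, a point lies in $\mathscr R(\mathcal M^-\cup\mathcal M^+)$ if and only if its restrictions lie in $\mathscr R(\mathcal M^-)$ and $\mathscr R(\mathcal M^+)$.*

*Proof:* Necessity is clear. Let $\sigma$ induce $z$ on $\mathcal M^+$, let $\tau$ induce it on $\mathcal M^-$, and let $i=z_K$. In $\sigma$, move the other products of $K$ directly behind $i$, in the order of $\tau$. The members of $\mathcal M^-$ now choose as under $\tau$. A member of $\mathcal M^+$ either contains no moved product, or contains $i$, which precedes them all both before and after the move. Its choice is therefore unchanged.

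For the second claim, draw $z_K$ from the common marginal, and then draw the two restrictions independently given $z_K$. ■

The *cells* of a family $\mathcal O$ are the classes of products that lie in exactly the same members of $\mathcal O$.

**Lemma 3.3 (Peeling)** *Let $\mathcal M\ne\varnothing$ and $\kappa(\mathcal M)\le1$. In the graph that joins crossing sets, let $\mathcal O$ be the component of an inclusion-maximal set. Then:*

*(i) any two members of $\mathcal O$ that intersect cross, and each product lies in at most two members;*

*(ii) every set in $\mathcal M\setminus\mathcal O$ lies in one cell of $\mathcal O$.*

*Proof:* (i) Suppose that $B\subsetneq D$ are in $\mathcal O$, and let $E$ cross $B$. A product of $B\cap E$ also lies in $D$, so $D$ cannot cross $E$ as well. Moreover, $D\subseteq E$ would give $B\subseteq E$. Hence $E\subsetneq D$. By connectivity, every member of $\mathcal O$ is then a proper subset of $D$, which is absurd. Thus intersecting members cross, and a product in three members would give $\kappa\ge2$.

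(ii) A set $S\notin\mathcal O$ crosses no member of $\mathcal O$. Suppose that it contains a member $B$. A member that crosses $B$ meets $S$ and cannot contain $S$, so it lies in $S$. By connectivity, $S$ contains every member, contradicting maximality. Hence $S$ lies in every member that it meets. ■

### 3.2 Reduction to Matching Forests

A *mixed graph* has two kinds of links, directed arcs and undirected edges. An arc has one head, and both ends of an edge count as heads. A *matching forest* is a set of links that contains no cycle when directions are ignored and in which each vertex is the head of at most one link. It is *perfect* if every vertex is a head.

A maximum-weight matching forest can be found in polynomial time (Giles 1982; Schrijver 2003, Chapter 59). By negating the weights and adding a large reward per head, so can a minimum-weight perfect one.

**Lemma 3.4 (Matching Forests)** *Let the products be partitioned into cells. Let $\mathcal O$ be a family of unions of cells, with each cell in at most two members. Rank aggregation for the collection formed by $\mathcal O$ and the cells reduces to one minimum-weight perfect matching forest problem.*

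*Proof:* For a cell $Z$ and a set $J$ of members containing it, let
$$\gamma(Z,J)=\min_{i\in Z}\Bigl(c_{i,Z}+\sum_{S\in J}c_{i,S}\Bigr).$$
Form a mixed graph on $\mathcal O\cup\{r,r'\}$, with an edge $rr'$ of weight zero. A cell that lies only in $A$ contributes the arc $r\to A$. A cell that lies in $A$ and $B$ contributes the arcs $A\to B$ and $B\to A$ and the edge $AB$. A link of cell $Z$ with head set $J$ has weight $\gamma(Z,J)-\gamma(Z,\varnothing)$. We claim that the optimal cost is $\sum_Z\gamma(Z,\varnothing)$ plus the minimum weight of a perfect matching forest.

Given a ranking, let $J_Z$ be the set of members whose choice lies in $Z$. They all choose $z_Z$, so the ranking costs at least $\sum_Z\gamma(Z,J_Z)$. Take $rr'$ and, for each nonempty $J_Z$, the link of $Z$ with head set $J_Z$. Every vertex is the head of exactly one of these links. A cycle has as many links as vertices, so any cycle would consist of arcs and be directed. It would avoid $r$, which no arc enters. But a chosen arc $B\to A$ between members means that $z_B$ strictly precedes $z_A$. Hence there is no cycle.

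Conversely, a perfect matching forest uses at most one link of each cell, since two would share a head or form a cycle. Let $J_Z$ be the head set of that link, or $\varnothing$ if there is none, and let $i_Z$ attain $\gamma(Z,J_Z)$. Order the links so that each arc follows the link that has its tail as a head. This is possible because there is no directed cycle.

Rank the products $i_Z$ of the used cells in this order, then those of the unused cells, and then all other products. Each cell chooses $i_Z$. Among the used cells inside a member $A$, one has a link with head $A$. The others have arcs with tail $A$, and so come later. The ranking therefore costs exactly $\sum_Z\gamma(Z,J_Z)$. ■

*Proof of Theorem 3.1:* For a collection $\mathcal M$ on a ground set $K$, let $V_{K,\mathcal M}(i)$ be the least cost of a ranking of $K$ that starts with $i$. It is zero if $\mathcal M$ is empty.

Otherwise, take $\mathcal O$ from Lemma 3.3. For each cell $Z$, let $\mathcal M_Z$ consist of the sets of $\mathcal M\setminus\mathcal O$ inside $Z$, and compute $V_{Z,\mathcal M_Z}$ recursively. By Lemma 3.2, we may replace $\mathcal M_Z$ by the single offer set $Z$ with costs $V_{Z,\mathcal M_Z}(\cdot)$. If $i$ is ranked first, every set that contains $i$ chooses it. The remaining members and cells form an unconstrained instance of Lemma 3.4.

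Each call with a nonempty collection removes at least one offer set. We therefore solve at most $n|\mathcal M|$ matching forest problems. ■

### 3.3 Compact Formulations

For a nonempty $\mathcal U\subseteq\mathcal M$, the first product of $\bigcup\mathcal U$ in a ranking is chosen from every member of $\mathcal U$ that contains it. Every $x\in\mathscr R(\mathcal M)$ therefore satisfies
$$\sum_{i\in\bigcup\mathcal U}\ \min_{S\in\mathcal U:\ i\in S}x_{i,S}\ \ge\ 1.\tag{1}$$

**Theorem 3.5 (At Most Two Offer Sets per Product)** *Suppose that each product lies in at most two offer sets. A vector of choice fractions lies in $\mathscr R(\mathcal M)$ if and only if it satisfies (1) for every nonempty $\mathcal U\subseteq\mathcal M$. Moreover, $\mathsf{xc}(\mathcal M)=O(n|\mathcal M|)$.*

The proof is in Appendix A. Combining this theorem with the decomposition gives a larger class.

**Theorem 3.6 (Compact LP)** *If $\kappa(\mathcal M)\le1$ and no offer set is contained in the intersection of two crossing offer sets, then $\mathsf{xc}(\mathcal M)=O(n^3|\mathcal M|)$.*

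*Proof:* We formulate $\mathscr R(\mathcal M\cup\{K\})$ along the recursion in the proof of Theorem 3.1. By assumption, $\mathcal M_Z$ is empty whenever $Z$ lies in two members of $\mathcal O$. Let $\mathcal O'$ consist of $\mathcal O$ and the remaining cells. Each product lies in at most two members of $\mathcal O'$. Hence $|\mathcal O'|\le2n$, and $\mathsf{xc}(\mathcal O')=O(n^2)$.

A consistent vector on $\mathcal O'$ is compatible with $z_K=i$ exactly when all members containing $i$ choose $i$, because $i$ can then be moved to the top. This condition defines a face of $\mathscr R(\mathcal O')$. Taking the convex hull over $i$ gives $\mathsf{xc}(\mathcal O'\cup\{K\})=O(n^3)$.

Lemma 3.2 now attaches the formulation of $\mathscr R(\mathcal M_Z\cup\{Z\})$ for each nonempty $\mathcal M_Z$. There are at most $|\mathcal M|$ recursive steps. ■

For sliders we use a standard shortest-path construction; compare the multi-arc network of Chang et al. (2026).

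**Lemma 3.7 (Unions of Chains)** *Let $\mathcal M$ be a union of nested collections of sizes $m_1,\dots,m_k$. Then rank aggregation is a shortest-path problem in an acyclic network with at most $n\prod_j(m_j+1)$ arcs, and $\mathsf{xc}(\mathcal M)$ is at most this number.*

*Proof:* Read a ranking from the top, and let the state be the family of offer sets that contain none of the products read so far. Within each chain, these sets form an initial segment, so there are at most $\prod_j(m_j+1)$ states. Each product that lies in some set of the current state labels an arc. The arc removes the sets that contain the product and records it as their choice. Paths from $\mathcal M$ to $\varnothing$ yield exactly the consistent vectors, so $\mathscr R(\mathcal M)$ is a linear image of the unit flow polytope. ■

## 4. A Tractable Collection with No Compact Formulation

We now show that the second hypothesis of Theorem 3.6 cannot be dropped. Let $q$ be even, and take two products $a_{uv}$ and $b_{uv}$ for each $u,v\in\{1,\dots,q\}$. The collection $\mathcal T_q$ consists of the sets
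$$Z_{uv}=\{a_{uv},b_{uv}\},\qquad \mathrm{Row}_u=\bigcup_v Z_{uv},\qquad \mathrm{Col}_v=\bigcup_u Z_{uv}.$$
It has $n=2q^2$ products and crossing degree one, so Theorem 3.1 applies.

We use two results about the perfect matching polytope of the complete graph $K_q$.

- Its formulation size is $2^{\Omega(q)}$ (Rothvoß 2017).
- The same bound holds for every polyhedron that contains it and satisfies $\sum_{e\subseteq U}y_e\le |U|/2-1/4$ for all vertex sets $U$ of odd size (Braun and Pokutta 2015, Theorem 3.1 with $\varepsilon=1/2$).

**Theorem 4.1 (Exponential Formulation Size)**

*(a) $\mathsf{xc}(\mathcal T_q)=2^{\Theta(q)}$.*

*(b) There is $\delta>0$ such that, for all large even $q$, every polyhedron $\mathscr Q\supseteq\mathscr R(\mathcal T_q)$ with $\mathsf{xc}(\mathscr Q)\le2^{\delta q}$ contains a vector of choice fractions at $\ell_1$ distance more than $1/4$ from $\mathscr R(\mathcal T_q)$.*

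By part (b), every small LP relaxation reports zero rationality loss for some data that are not rationalizable.

*Proof:* For an edge $e=uv$ of $K_q$ with $u<v$, write $a_e=a_{uv}$ and $y_e=x_{a_{uv},Z_{uv}}$. For each vertex $v$, let
$$\beta_v=\Bigl(1-\sum_{w\ge v}x_{a_{vw},\mathrm{Row}_v}\Bigr)+\Bigl(1-x_{b_{vv},\mathrm{Col}_v}-\sum_{u<v}x_{a_{uv},\mathrm{Col}_v}\Bigr).$$

*Step 1: A valid inequality.* Under any ranking, $\beta_v\in\{0,1,2\}$. Suppose that $\beta_v=0$. It is impossible that $\mathrm{Row}_v$ chooses $a_{vv}$ while $\mathrm{Col}_v$ chooses $b_{vv}$, because both sets contain both products. So one of them chooses $a_e$ for an edge $e$ at $v$, and then $y_e=1$.

An edge covers at most two vertices. Hence, for every $U$ of odd size, all points of $\mathscr R(\mathcal T_q)$ satisfy
$$\sum_{e:\ e\cap U\ne\varnothing}y_e+\sum_{v\in U}\beta_v\ \ge\ \frac{|U|+1}{2}.\tag{2}$$

*Step 2: A face of perfect matchings.* Let $L$ be the affine subspace on which $\beta_v=0$ and $\sum_{e\ni v}y_e=1$ for all $v$. By Step 1, $\mathscr R(\mathcal T_q)\cap L$ is a face, and $y$ maps its vertices to perfect matchings.

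Every perfect matching arises in this way. Given one, rank the products in four groups:

1. $a_{uv}$ for each matched pair $u<v$;
2. $b_{uu}$ and $a_{vv}$ for each matched pair $u<v$;
3. the remaining $b$ products;
4. the remaining $a$ products.

For a matched pair $u<v$, both $\mathrm{Row}_u$ and $\mathrm{Col}_v$ choose $a_{uv}$, while $\mathrm{Col}_u$ chooses $b_{uu}$ and $\mathrm{Row}_v$ chooses $a_{vv}$. Thus every $\beta_v$ vanishes, and $y_e=1$ exactly on the matching. The face therefore maps onto the perfect matching polytope, which proves the lower bound in (a).

*Step 3: Relaxations.* Let $\mathscr Q'$ be the set of vectors of choice fractions in $\mathscr Q\cap L$. Then $\mathsf{xc}(\mathscr Q')\le\mathsf{xc}(\mathscr Q)+6q^2$, and $y(\mathscr Q')$ contains all perfect matchings. For small enough $\delta$, the theorem of Braun and Pokutta gives a point $f\in\mathscr Q'$ and an odd $U$ with $\sum_{e\subseteq U}y_e>|U|/2-1/4$.

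On $L$, the left side of (2) equals $|U|-\sum_{e\subseteq U}y_e$. So $f$ violates (2) by more than $1/4$. The coefficients of (2) lie in $\{0,\pm1\}$, and (b) follows.

*Step 4: The upper bound.* Apply Lemma 3.7 to the $2q$ rows and columns, which gives at most $n4^q$ arcs. A path has at most one label in each cell, and that label is the cell's choice. A cell with no label can choose freely. It therefore suffices to require, for each cell $Z$, that $\sum_{i\in Z}x_{i,Z}=1$ and that $x_{i,Z}$ is at least the total flow on arcs labeled $i$. ■

**Corollary 4.2 (Auxiliary Sets Do Not Help)** *Let $\mathcal M\supseteq\mathcal T_q$ have $q^{O(1)}$ products and offer sets. Every choice graph of $\mathcal M$ has tree width $\Omega(q/\log q)$ and choice depth $\Omega(q/\log q)$.*

*Proof:* If either parameter equals $k$, then $\mathsf{xc}(\mathcal M)=O(|\mathcal M|n^{2k+2})$ by Theorems 5.5 and 5.9 of JR. On the other hand, $\mathsf{xc}(\mathcal M)\ge\mathsf{xc}(\mathcal T_q)=2^{\Omega(q)}$. ■

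Step 2 transfers semidefinite lower bounds in the same way. A recent preprint (OpenAI 2026) gives an exponential one for the perfect matching polytope. None of our theorems depends on it.

## 5. The Classification of Filter Systems

Recall that $\mathcal C$ is the family of categorical parts of the filters. Two of its members are *incomparable* if neither contains the other. Consider the following conditions.

- **(C1)** Each member of $\mathcal C$ is incomparable with at most one other.
- **(C2)** No filter contains two sliders.
- **(C3)** If a filter $F$ contains a slider, then $\bar F$ contains every member of $\mathcal C$.
- **(C4)** No member of $\mathcal C$ contains two incomparable members.

**Theorem 5.1 (Trichotomy)** *Fix a filter system, and consider the collections that it generates on arbitrary catalogs.*

*(a) If (C1)–(C4) hold, rank aggregation is solvable in polynomial time, and there is a compact formulation.*

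*(b) If (C1)–(C3) hold and (C4) fails, rank aggregation is solvable in polynomial time, but the formulation size is $2^{\Omega(\sqrt n)}$ on an infinite family of catalogs.*

*(c) If one of (C1)–(C3) fails, rank aggregation is NP-hard. Deciding whether the LoR is zero is NP-hard under Turing reductions, and the formulation size is $2^{n^{\Omega(1)}}$ on an infinite family of catalogs.*

### 5.1 The Tractable Systems

*Proof of (a) and (b):* Let $\mathcal M_{\mathcal C}$ consist of the $P$-classes for all $P\in\mathcal C$. Classes of comparable members never cross, and each product lies in exactly one class of each member. So (C1) gives $\kappa(\mathcal M_{\mathcal C})\le1$.

Suppose that some filter contains a slider. By (C3), all such filters have the same categorical part $P^*$, the largest member of $\mathcal C$. Each $P^*$-class $K$ is contained in, or disjoint from, each set in $\mathcal M_{\mathcal C}$. By (C2), the offer sets inside $K$ form at most $d$ chains. Lemma 3.7 computes their least cost for each choice from $K$, and Lemma 3.2 lets us assign this cost to $K$. With or without sliders, Theorem 3.1 now gives a polynomial algorithm.

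Assume that (C4) also holds. Let a $P$-class $A$ cross a $Q$-class $B$, and suppose that an $R$-class $S$ lies in $A\cap B$. Then $R\ne P,Q$, so $R$ is comparable with both by (C1). By (C4), it is contained in one of them. This gives $S\supseteq A$ or $S\supseteq B$, a contradiction. Thus Theorem 3.6 applies to $\mathcal M_{\mathcal C}$, and Lemmas 3.2 and 3.7 attach the slider sets.

If (C4) fails, take incomparable $P,Q\in\mathcal C$ contained in some $R\in\mathcal C$, and attributes $j\in P\setminus Q$ and $j'\in Q\setminus P$. Give $a_{uv}$ and $b_{uv}$ the values $\alpha_j=u$ and $\alpha_{j'}=v$, and keep all other attributes constant. The classes of $P$, $Q$, and $R$ are the rows, columns, and cells of $\mathcal T_q$, so Theorem 4.1 applies. ■

### 5.2 The Hard Systems

All three hardness proofs start from the stable set problem on a planar graph $H=(V,E)$ with no isolated vertices.

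**Definition 5.2 (Encoding)** A collection *encodes* $H$ if there are affine functions $g$ and $y_v$, for $v\in V$, with integer coefficients such that:

1. under every ranking, $g\ge0$ and $y_v\in\{0,1\}$;
2. under every ranking with $g=0$, the set $\{v:y_v=1\}$ is stable;
3. every stable set is contained in $\{v:y_v=1\}$ for some ranking with $g=0$.

**Lemma 5.3 (Consequences of an Encoding)** *Suppose that, for every such $H$, a collection in a given class that encodes $H$ can be constructed in polynomial time, together with $g$ and $y$. Then the conclusions of Theorem 5.1(c) hold for that class.*

*Proof:* The minimum of $(|V|+1)g-\sum_vy_v$ over all rankings is minus the size of a largest stable set. Computing this size is NP-hard for planar graphs (Garey et al. 1976).

The stable set polytope of $H$ equals
$$\{s:\ 0\le s\le y(x)\text{ for some }x\in\mathscr R(\mathcal M)\text{ with }g(x)=0\}.$$
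Its formulation size is thus at most $\mathsf{xc}(\mathcal M)+2|V|$. For an infinite family of cubic planar graphs, that size is $2^{\Omega(|V|^{1/4})}$ (Avis and Tiwary 2015). Appendix B.1 proves the claim about deciding whether the LoR is zero. ■

The next three propositions complete the proof of Theorem 5.1. In each, the attributes that are not mentioned are constant.

**Proposition 5.4** *If (C1) fails, the system generates an encoding of $H$ that can be constructed in polynomial time.*

*Proof:* Let $P\in\mathcal C$ be incomparable with two distinct members $Q$ and $R$, named so that $R\not\subseteq Q$.

*Step 1: A digraph.* For a vertex $v$ of degree $k$, take a directed path of $k$ *entry* nodes followed by $k$ *exit* nodes, one of each for every edge at $v$. For each edge $uv$, add an arc from its exit node at $u$ to its entry node at $v$, and another with $u$ and $v$ exchanged. Subdivide every arc with three new nodes. Choose one arc between the last entry node and the first exit node of $v$, and call it the *switch* of $v$.

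Every directed cycle uses the switches of two adjacent vertices. Conversely, every edge $uv$ gives a directed cycle whose only switches are those of $u$ and $v$. So deleting the switches of the vertices outside a set $I$ leaves an acyclic digraph exactly when $I$ is stable.

*Step 2: Products and colored links.* Replace each node $w$ by products $w_1,w_2,w_3$, with a link $w_1\to w_2$ of color $Q$ and a link $w_2\to w_3$ of color $R$. At most three arcs meet $w$. Attach them to distinct products of this triple, with incoming arcs at lower indices than outgoing arcs. At a subdivision node, use $w_1$ and $w_3$. Each arc becomes a link of color $P$. The links of each color form a matching, and the conclusion of Step 1 holds for the digraph of links.

Now ignore directions. Every cycle traverses a whole subdivided arc, so it contains nine consecutive links colored $PQR\,PQR\,PQR$. If the cycle is split into two paths, one of these three blocks stays intact, and one of the paths therefore has all three colors. Two distinct paths with the same ends contain subpaths that together form a cycle. Hence:

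$(*)$ *Two paths with the same ends, each missing some color, are equal.*

*Step 3: Attributes.* For a categorical attribute $j$, consider the links whose color contains $j$. Let $\alpha_j(i)$ be the index of the connected component of $i$ under these links. The ends of a link of color $X$ then lie in one $X$-class. Also, if $X\not\subseteq Y$, an attribute in $X\setminus Y$ shows that any two products of an $X$-class are joined by a path that avoids color $Y$.

Two distinct products of a $P$-class are thus joined by a path avoiding $Q$ and by a path avoiding $R$. By $(*)$, they are the ends of one $P$-link. The same argument applies to $R$. A $Q$-class lies within one triple, because $Q\not\subseteq P$. So the class of a $P$-link or an $R$-link consists of its two ends, and the class of $w_1\to w_2$ lies within $\{w_1,w_2,w_3\}$.

*Step 4: The encoding.* Call a link *respected* if its tail is chosen from its class. Let $g$ count the links, other than switches, that are not respected. Let $y_v$ indicate that the switch of $v$ is respected.

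Respected links point down the ranking and so are acyclic, which gives property 2. Given a stable set $I$, delete the switches of the vertices outside $I$ and rank the products in a topological order. All remaining links are respected, which gives property 3. ■

Taking the links themselves as two-product offer sets gives an encoding in which each product lies in at most three sets. This proves the last row of the first table in Section 1.1.

**Proposition 5.5** *If (C2) fails, the system generates an encoding of $H$ that can be constructed in polynomial time.*

*Proof:* Consider two sliders in one filter and a family of closed, possibly degenerate, rectangles. For $\rho=[\ell,r]\times[b,t]$, create a product $p_\rho$ with slider values $(\ell,b)$. Let $S_\rho$ be the set displayed at the settings $(r,t)$. Call $\rho$ *selected* if $p_\rho$ is chosen from $S_\rho$.

For distinct rectangles, write $\rho\to\rho'$ if $p_{\rho'}\in S_\rho$, that is, if $\ell'\le r$ and $b'\le t$. Two rectangles intersect exactly when both $\rho\to\rho'$ and $\rho'\to\rho$. Selected rectangles are therefore pairwise disjoint.

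Conversely, we show that $\to$ is acyclic on any pairwise disjoint family. Each step $\rho\to\rho'$ has $r'<\ell$ (a *left* step) or $t'<b$ (a *down* step). Left steps decrease $\ell$ and down steps decrease $b$. So a shortest cycle, which has length at least three, contains a left step $\rho\to\rho'$ followed by a down step $\rho'\to\rho''$. Then
$$\ell''\le r'<\ell\le r\qquad\text{and}\qquad b''\le t''<b'\le t.$$
Thus $\rho\to\rho''$, which shortens the cycle, a contradiction. Ranking the products of the family first, in a topological order, selects all of its rectangles.

A planar graph has a visibility representation with integer coordinates, computable in polynomial time (Tamassia and Tollis 1986). Its vertices are disjoint horizontal segments. Each edge is a vertical segment that joins the segments of its ends and meets no other horizontal segment.

Extend each horizontal segment by $1/2$ to the right, and shift the vertical segments to the right by distinct amounts in $(0,1/2)$. This preserves the representation and makes the vertical segments disjoint. Cut each vertical segment at its midpoint into two closed halves. Our rectangles are the horizontal segments and the halves. A half meets only the other half of its edge and the segment of one end of that edge.

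Let $y_v$ indicate that the segment of $v$ is selected, and let $g$ be $|E|$ minus the number of selected halves. At most one half of each edge is selected, so $g\ge0$. If $g=0$, every edge has a selected half, and the corresponding end has $y_v=0$. Given a stable set $I$, select its segments and, for each edge, the half at an end outside $I$. ■

**Proposition 5.6** *If (C3) fails, the system generates an encoding of $H$ that can be constructed in polynomial time.*

*Proof:* Take a filter $F$ with a slider $s$, a member $Q\in\mathcal C$, and an attribute $j\in Q\setminus\bar F$. Number the edges $e_1,\dots,e_m$. For each $v\in e_k$, create a product $p_{k,v}$ with $(\alpha_s,\alpha_j)=(k,v)$. For each $v\in V$, create a product $o_v$ with values $(0,v)$. The sets $S_k=\{i:\alpha_s(i)\le k\}$ and $A_v=\{i:\alpha_j(i)=v\}$ are offer sets.

Let $g$ count the indices $k\in\{1,\dots,m\}$ for which the choice from $S_k$ has slider value below $k$. Let $y_v$ indicate that $A_v$ chooses $o_v$. If $g=0$, then for each $k$ some $p_{k,v}$ precedes $o_v$, so an end of $e_k$ has $y_v=0$.

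Given a stable set $I$, pick $v_k\in e_k\setminus I$. Rank $p_{m,v_m},\dots,p_{1,v_1}$ first, then all the products $o_v$, and then the rest. This gives $g=0$ and $y_v=1$ on $I$. ■

### 5.3 Extension to a Common No-Purchase Option

Suppose that a no-purchase option $0$ is added to every displayed set. In this setting, no two categorical parts can be incomparable without making the problem hard.

**Theorem 5.7 (Dichotomy with a No-Purchase Option)** *Fix a filter system, and add $0$ to every offer set that it generates. If $\mathcal C$ is a chain and (C2) and (C3) hold, then rank aggregation is solvable in polynomial time and there is a compact formulation. Otherwise, the conclusions of Theorem 5.1(c) hold.*

The proof is in Appendix B.2.

## 6. Conclusion and Extensions

JR's algorithmic result for laminar collections extends to crossing degree one, with polynomial in place of linear time. It does not extend to crossing degree two unless P = NP. Their LP result stops earlier. With two categorical attributes and no common outside option, there is a compact LP when each filter is used alone, but not when the two can also be combined. Choice graphs, like any method that yields compact LPs, thus account for only some of the tractable collections.

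Several questions remain open. We do not know the exact worst-case formulation size at crossing degree one as a function of $n$. Our classification does not cover two-sided ranges or filters that select several values at once. It also leaves open how well the LoR can be approximated for the hard systems.

## Appendix A: Proof of Theorem 3.5

*Sufficiency of (1).* We prove the following claim by induction on $|\mathcal M|$, allowing repeated sets.

*Claim.* If $x\ge0$ satisfies all inequalities (1) and $c\ge0$, then some ranking costs at most $c\cdot x$.

The claim suffices. A vector of choice fractions outside $\mathscr R(\mathcal M)$ would be strictly cheaper than every ranking under some $c$, and adding a constant to the costs of each set makes $c$ nonnegative.

For singletons $\mathcal U$, inequality (1) says that $\sum_i x_{i,S}\ge1$. Subtracting $\min_i c_{i,S}$ from the costs of $S$ therefore lowers $c\cdot x$ by at least as much as it lowers the cost of every ranking. So we may assume that each $S$ has a product $z_S$ of cost zero. If $z$ is consistent, as it is when $|\mathcal M|=1$, we are done.

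Otherwise, the requirements that each $z_S$ precede the rest of $S$ contain a cycle. Thus there are members $S_1,\dots,S_t$, with $t\ge2$, whose choices $z_k=z_{S_k}$ are distinct and satisfy $z_{k+1}\in S_k$, with indices modulo $t$. The product $z_k$ lies in $S_{k-1}$ and $S_k$, and hence in no other member.

Replace $S_1,\dots,S_t$ by their union $W$, and set
$$c'_{i,W}=\sum_{k:\ i\in S_k}c_{i,S_k},\qquad x'_{i,W}=\min_{k:\ i\in S_k}x_{i,S_k}.$$
Leave the other coordinates unchanged. Each product still lies in at most two members. Each inequality (1) for $x'$ is one of those for $x$, and $c'\cdot x'\le c\cdot x$. By induction, some ranking has $c'$-cost at most $c\cdot x$.

Let $i$ be its choice from $W$, and relabel cyclically so that $i\in S_1$. Move those of $z_2,\dots,z_t$ that differ from $i$ directly behind $i$, in this order. The choices are now as follows.

- Members outside the cycle contain no moved product and keep their choices.
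- Each $S_k$ that contains $i$ chooses it.
- Any other $S_k$ has $k\ge2$ and contains none of $z_2,\dots,z_{k-1}$, so it chooses $z_k$ at cost zero.

The $c$-cost of the new ranking equals the $c'$-cost of the old one, which proves the claim.

*The formulation.* Build a network with a root $r$ and a node for each offer set. A product $i$ that lies only in $A$ gives an arc $r\to A$ of capacity $x_{i,A}$. A product $i$ that lies in $A$ and $B$ has a node of its own and a variable $u_i$ with $0\le u_i\le\min\{x_{i,A},x_{i,B}\}$. It gives

- arcs $r\to i$, $i\to A$, and $i\to B$, each of capacity $u_i$;
- an arc $B\to A$ of capacity $x_{i,A}-u_i$, and an arc $A\to B$ of capacity $x_{i,B}-u_i$.

Consider the cheapest cut whose sink side contains exactly the offer sets in $\mathcal U$. A product in no member of $\mathcal U$ contributes zero. A product in exactly one member $A$ contributes $x_{i,A}$, and a product in two members contributes $u_i$.

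By the max-flow min-cut theorem, all inequalities (1) hold exactly when, for some $u$, each offer set can separately receive a unit flow from $r$. The network has $O(n)$ arcs, so these $|\mathcal M|$ flows need $O(n|\mathcal M|)$ inequalities. ■

## Appendix B: Proofs for Section 5

### B.1 Completion of the Proof of Lemma 5.3

We use the theorem of Yudin and Nemirovskii (Grötschel et al. 1988, Section 4.3). Given a membership oracle for a convex body, a ball inside it, and a ball containing it, a linear function can be optimized over the body to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.

We first check that, for a collection without repeated sets, the equations $\sum_{i\in S}x_{i,S}=1$ define the affine hull of $\mathscr R(\mathcal M)$. Suppose that all rankings have the same cost under $c$, and take distinct $i,j\in T\in\mathcal M$. Compare two rankings that start with $N\setminus T$, continue with $i,j$ or with $j,i$, and otherwise agree. This gives
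$$\sum_{S\in\mathcal M:\ \{i,j\}\subseteq S\subseteq T}(c_{i,S}-c_{j,S})=0.$$
By induction on $|T|$, we get $c_{i,T}=c_{j,T}$, as required.

Dropping one coordinate per offer set thus leaves a full-dimensional 0/1 polytope, of dimension $D$, say. Its facets have integer normals with entries at most $D!$ in absolute value. The point $x_{i,S}=1/|S|$ is the average over all rankings, so it has slack at least $1/n!$ in each facet inequality. The polytope therefore contains the ball of radius $1/(n!\,D!\,D)$ around this point, and it lies in the ball of radius $D$.

A test of whether the LoR is zero is a membership oracle for this polytope. With it, we can approximate the optimal value of rank aggregation with integer costs to within $1/3$, and then round. ■

### B.2 Proof of Theorem 5.7

*Hardness.* If (C2) or (C3) fails, use Proposition 5.5 or 5.6, and add to $g$ the number of offer sets that choose $0$. Property 3 is preserved by ranking $0$ last.

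Now let $P,Q\in\mathcal C$ be incomparable, with $j\in P\setminus Q$ and $j'\in Q\setminus P$. For each edge $e$ and each $v\in e$, create a product $p_{v,e}$ with $(\alpha_j,\alpha_{j'})=(v,e)$, and keep the other attributes constant. Every vertex and every edge then has an offer set. Let $g$ count the edges whose sets choose $0$, and let $y_v$ indicate that the set of $v$ chooses $0$.

If $g=0$, each edge $e$ has a product $p_{v,e}$ ahead of $0$, and then $y_v=0$. Given a stable set $I$, rank first the products $p_{v,e}$ with $v\notin I$, then $0$, and then the rest. This gives $g=0$ and $y_v=1$ on $I$. In all cases, Lemma 5.3 applies.

*Tractability.* Lemma 3.2 remains true when $0$ is added to every set. In the notation of its proof, if $K\cup\{0\}$ chooses $0$, then $\sigma$ already induces all the choices. If it chooses $i\in K$, take the other products of $K$ that $\tau$ places ahead of $0$, and move them directly behind $i$ in the order of $\tau$. Move the remaining products of $K$ to the end. The rest of the proof is unchanged.

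Since $\mathcal C$ is a chain, the categorical classes are laminar. Gluing from the smallest classes upward leaves two kinds of pieces.

- The slider sets inside one class form at most $d$ chains, also after $0$ is added. Lemma 3.7 applies to them.
- The other pieces consist of a class $K$ and its maximal proper subclasses, which are disjoint. If $K\cup\{0\}$ chooses $0$, all of them choose $0$. If it chooses $i\in K$, the subclass containing $i$ chooses $i$, and the others choose freely.

A piece of the second kind has a polytope that is the convex hull of at most $n+1$ products of simplices. It has a compact formulation, and its least cost for each choice from $K\cup\{0\}$ can be computed directly. There are polynomially many pieces, which completes the proof. ■
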